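\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}

\def\mA{\mathcal A}
\def\mE{\mathcal E}
\def\mP{\mathcal P}
\def\mS{\mathcal S}
\def\mU{\mathcal U}
\def\mR{\mathbb R}
\def\eps{\epsilon}
\def\KL{\operatorname{KL}}
\def\TC{\operatorname{TC}}
\def\var{\operatorname{var}}
\def\hat{\widehat}
\def\tilde{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf The Communication Cost of Nonrandom Data Allocation in Distributed Nonparametric Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massive datasets are seldom assigned to machines at random, yet the minimax theory of distributed nonparametric regression assumes that they are.
We determine how many bits are needed when the assignment is arbitrary.
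The answer is exact up to constant factors, logarithms included, for any number of machines and any accuracy down to the centralized rate.
It is attained in one round by an estimator that transmits grid statistics in modular arithmetic and needs no communication for prediction.
The matching lower bound holds for all interactive protocols.
Suppose that $M$ machines hold $n$ observations each and that the optimal smoother has $J\le n$ cells.
Then the centralized rate costs order $MJ\log(2+\min\{M,n/J\})$ bits, whereas order $MJ$ suffices under random allocation.
At lower accuracy the gap can be polynomial.
The cost of the centralized rate is unchanged under Gaussian noise, and a vanishing fraction of nonrandomly placed observations can be enough to incur it.
\end{abstract}

\section{Introduction}

Nonparametric smoothing estimates a regression function by averaging observations over small regions. Its accuracy improves slowly with the sample size \citep{stone}, so it benefits greatly from very large datasets. Such datasets are usually stored on many machines, and communication between the machines is expensive. It is therefore important to know how much communication a given accuracy requires.

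Two lines of research address this question. The first develops divide-and-conquer smoothers, which average estimators computed on the individual machines \citep{li,chang}. The second seeks the best possible estimator under a limit on the number of transmitted bits. \cite{zhu} and \cite{cai} treat the white noise model. \cite{szabo} and \cite{zaman} treat regression and related models, and \cite{acharya} treat density estimation. \cite{yuan} obtain the optimal rates, up to logarithmic factors, for all local sample sizes. In these works every machine holds a random sample from the same population. In practice, records are often stored by time, region or outcome, and a local dataset may look nothing like the whole.

\cite{gao} remove this assumption with their grid point approximation (GPA) method. Each machine reports kernel-weighted sums on a grid. The central machine adds them and predicts by interpolation. Sums do not depend on where the observations are stored, so GPA matches the global estimator under every allocation. This raises two questions that their upper bounds leave open. First, must every machine report on the whole grid, or can a cleverer protocol, perhaps an interactive one, communicate much less? Second, is robustness to the allocation free, or is the problem harder than under random allocation?

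Communication bounds for arbitrary inputs are known for other tasks. These include $\eps$-approximations \citep{huangyi}, means of dense or sparse vectors \citep{suresh,huang,davies}, and histograms \citep{ye}. They do not settle the two questions, because the inputs in regression are tied together: their union must be an independent sample from a smooth model. A protocol can exploit this constraint, and a lower bound must respect it. Kernel regression with heterogeneous clients is studied by \cite{jiang}. We are not aware of an earlier determination of the communication cost of nonparametric regression under arbitrary allocation.

This article answers both questions. Let the regression function have smoothness $s$ in dimension $p$. A mean integrated squared error of $\eps^2$ calls for a grid with about $J_\eps=\eps^{-p/s}$ cells. We prove that with $M$ machines, the least number of bits that guarantees this error under every allocation is of the order
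\begin{equation}\label{eq:Phi}
\Phi(M,\eps)=
\begin{cases}
MJ_\eps\log\big(2+\min\{M,\ 1/(M\eps^2)\}\big), & M\eps^2\le 1,\\[3pt]
\eps^{-2}J_\eps\log\big(2+\min\{J_\eps,\ M\eps^2\}\big), & M\eps^2>1.
\end{cases}
\end{equation}
The result has three main consequences. First, up to logarithms, the best strategy is either to let every machine report on the whole grid or to collect a subsample of the raw data. Second, one round of communication is optimal. Third, nonrandom allocation has a price. It is logarithmic at the centralized rate and can be polynomial at lower accuracy.

The upper bound combines the additive statistics of \cite{gao} with randomized rounding and modular arithmetic. Computing a small sum from the residues of large summands is an idea of \cite{korner}. It was carried over to real-valued sources by \cite{krithivasan}, and \cite{wagner} gives a converse for two encoders. For the lower bound, we hide a summation problem in the allocation of an independent sample. In the first regime of \eqref{eq:Phi}, we then apply the sharp Young inequality to subsets of machines of many different sizes. Each size forces the machines to reveal a different digit of their statistics. The use of Young's inequality to bound the entropy of a sum goes back to \cite{lieb}. Logarithmic costs for addition appear in other models in \cite{viola} and \cite{coin}.

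Section 2 presents the estimator and the matching lower bound. Section 3 extends the results to Gaussian noise and to nearly random allocations. Section 4 concludes. The proofs are collected in two appendices.

\section{The Main Methodology}

\subsection{Model and Notations}

Let $(X_i,Y_i)$, $1\le i\le N$, be independent copies of $(X,Y)\in[0,1]^p\times\mR$. Write $f$ for the density of $X$, $\mu(x)=E(Y\mid X=x)$ for the regression function, and $g=f\mu$. The symbol $\|\cdot\|$ denotes the $L_2[0,1]^p$ norm of a function or the Euclidean norm of a vector. For $s>0$, let $\|\cdot\|_{C^s}$ be the H\"older norm. It is the sum of the supremum norms of all derivatives up to order $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Fix $L\ge2$, and let $\mP$ be the class of distributions that satisfy the following conditions.
\begin{enumerate}[(C1)]
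\item (\textsc{Smoothness Condition}) $\|f\|_{C^s}\le L$ and $\|\mu\|_{C^s}\le L$.
\item (\textsc{Design Condition}) $f\ge 1/L$ on $[0,1]^p$.
\item (\textsc{Noise Condition}) $\var(Y\mid X)\le L$.
\end{enumerate}
As in \cite{gao}, the design density is unknown and as smooth as $\mu$. Their main setting corresponds to $s=2$ and $p=1$. With all the data on one machine, the minimax root mean integrated squared error is of the order $\eps_N=N^{-s/(2s+p)}$ \citep{stone}. Unless stated otherwise, constants depend only on $(s,p,L)$. The constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Allocations and Protocols}

Let $N=Mn$. An \emph{allocation} is a rule that partitions $\{1,\dots,N\}$ into sets $\mS_1,\dots,\mS_M$ of size $n$. It may be randomized and may depend on the whole dataset. Machine $m$ sees $\{(i,X_i,Y_i):i\in\mS_m\}$. The \emph{random allocation} draws the partition uniformly and independently of the data. Sorting by a covariate or by the response gives examples of nonrandom allocations.

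A \emph{protocol} runs on a board that all machines can read. It may use a public random seed, independent of the data and the allocation. At each step, the seed and the contents of the board determine whether to stop or which machine writes the next bit. That machine may use its data, the seed, the board and private randomness. For each seed the number of steps is bounded. The final contents $\Pi$ of the board form the \emph{transcript}, and the estimator $\hat\mu$ is a function of $\Pi$ and the seed. This model allows any number of rounds, and broadcasts from the central machine are free.

The \emph{risk} of a protocol is $E\|\hat\mu-\mu\|^2$, and its \emph{cost} is the expected length of $\Pi$. The protocol does not know the allocation rule. We study
\[
B(\eps)=\inf\left\{B:\ \begin{array}{l}\text{some protocol has risk at most $\eps^2$ and cost at most $B$}\\ \text{for every distribution in $\mP$ and every allocation}\end{array}\right\}.
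\]

\subsection{A Modular Grid Estimator}

Fix a bandwidth $h=2^{-j_*}$, and write $J=h^{-p}$ and $\delta=h^s$. Let $V_j$ be the space of functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Following \cite{alpert}, we use an orthonormal basis $\psi_1,\dots,\psi_D$ of $V_{j_*}$ that is arranged in levels. Level $0$ is a basis of $V_0$. Level $j\ge1$ consists of a fixed basis of $V_1\ominus V_0$, rescaled to each dyadic cube of side $2^{-(j-1)}$. Thus level $j$ has order $2^{jp}$ functions and $D\asymp J$. Functions of positive level are orthogonal to polynomials of degree less than $s$. By Taylor's theorem, there is a known constant $C_0$ such that every $\psi_k$ of level $j$ satisfies
\begin{equation}\label{eq:coef}
\max\big\{|\langle f,\psi_k\rangle|,\ |\langle g,\psi_k\rangle|\big\}\le R_j=C_0\,2^{-j(s+p/2)}.
\end{equation}

Under a nonrandom allocation, the contribution of one machine to a coefficient can be far larger than $R_j$. The contributions nearly cancel in the sum, so their leading digits need not be sent. To use this fact, put
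\[
\Delta=\delta J^{-1/2}\max\{M^{-1/2},\delta\},\qquad M_1=\min\{M,\lceil J/\delta^2\rceil\}.
\]
Let $q_j$ be the least odd integer with $q_j\ge4R_j/\Delta$. Write $[z]_q$ for the residue of an integer $z$ modulo $q$ that lies in $(-q/2,q/2)$. The estimator is computed in four steps.

\textsc{Step 1 (Local Statistics).} The seed selects $M_1$ machines uniformly without replacement. Each selected machine computes $\beta_{mk}=(nM_1)^{-1}\sum_{i\in\mS_m}\psi_k(X_i)Y_i$ for $1\le k\le D$.

\textsc{Step 2 (Rounding).} It rounds each $\beta_{mk}/\Delta$ independently to a neighboring integer $Z_{mk}$, with probabilities that make the rounding unbiased.

\textsc{Step 3 (Transmission).} It sends the residues $[Z_{mk}]_{q_j}$, where $j$ is the level of $\psi_k$. If $M\delta^2\le1$, each residue $z$ is sent by a prefix code of length $O\{\log(2+|z|)\}$ \citep{elias}. Otherwise, the machine sends the $\ell_1$ norm of the residue vector by that code, followed by the index of the vector among all integer vectors with this norm.

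\textsc{Step 4 (Assembly).} The central machine computes $\hat\beta_k=\Delta\big[\sum_mZ_{mk}\big]_{q_j}$ from the residues and sets $\hat g=\sum_k\hat\beta_k\psi_k$.

The same steps with $Y_i$ replaced by $1$ give $\hat f$. The \emph{modular grid estimator} is
\[
\hat\mu=\hat g\big/\max\{\hat f,1/L\}.
\]
All messages are sent in one round. A prediction only requires evaluating two stored polynomials on the relevant cell.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C3). There is a constant $A_1\ge1$ such that the following holds whenever $A_1\eps_N\le\eps\le1$, for a suitable $h\asymp\eps^{1/s}$.
\begin{enumerate}[(a)]
\item Under every allocation, the modular grid estimator has risk at most $\eps^2$ and cost at most $C\Phi(M,\eps)$.
\item Under the random allocation, its cost is at most $CMJ_\eps$. If it is run on a suitable subset of the machines, its risk is still at most $\eps^2$ and its cost is at most $CJ_\eps\{1+J_\eps/(n\eps^2)\}$.
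\end{enumerate}
\end{theorem}

Appendix A.1 contains the proof. The two terms in the first minimum in \eqref{eq:Phi} have different origins. The term $1/(M\eps^2)$ reflects the size of a local statistic relative to the rounding step. The term $M$ reflects the modulus. With a fixed number of machines, for instance, a bounded number of bits per cell suffices however small $\eps$ is. Part (b) serves as a benchmark.

\subsection{The Optimal Communication Cost}

Our main result is that no protocol improves on Theorem \ref{thm:upper}(a) by more than a constant factor.

\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that $B(\eps)\ge c\,\Phi(M,\eps)$ for all $M$, $n$ and $\eps_N\le\eps\le\eps_0$. This holds even if $\mP$ is restricted to responses in $\{-1,1\}$. Consequently,
\[
B(\eps)\asymp\Phi(M,\eps)\qquad\text{whenever } A_1\eps_N\le\eps\le\eps_0.
\]
\end{theorem}

Appendix A.2 contains the proof. Consider first the centralized rate. Let $\eps=A_1\eps_N$ and $J_N=N^{p/(2s+p)}$, so that $M\eps^2\asymp J_N/n$. The theorem gives
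\begin{equation}\label{eq:central}
B(\eps)\asymp
\begin{cases}
MJ_N\log\big(2+\min\{M,n/J_N\}\big), & n\ge J_N,\\
N\log(2+J_N/n), & n<J_N.
\end{cases}
\end{equation}
Take $s=2$, $p=1$ and $M\asymp N^a$ for a fixed $0<a<4/5$. An average machine must then send order $N^{1/5}\log N$ bits. Hence the approach of \cite{gao}, with order $N^{1/5}$ statistics per machine at logarithmic precision, cannot be improved in order. Under the random allocation, order $N^{1/5}$ bits per machine suffice.

Consider next a smaller total budget $B$. Up to logarithmic factors, Theorem \ref{thm:lower} says that the best guaranteed risk is
\[
\eps_N^2+\min\big\{(B/M)^{-2s/p},\ B^{-2s/(2s+p)}\big\}.
\]
The first term in the minimum is the error of a grid with $B/M$ cells. The second is the error from a pilot sample of $B$ observations. This can be much worse than under the random allocation. For example, let $s=2$, $p=1$, $M=n=N^{1/2}$ and $\eps^2\asymp N^{-2/5}$. Order $N^{1/10}$ bits suffice under the random allocation, while $B(\eps)\asymp N^{1/2}\log N$.

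\section{Some Extensions}

One may ask whether the extra cost comes from the generality of the noise, or from allocations that are far from random. We examine the two possibilities in turn.

\subsection{Gaussian Noise}

Independent noise with a known distribution gives a protocol more structure to exploit. We consider the following condition.
\begin{enumerate}[({A}1)]
\item (\textsc{Gaussian Noise}) $Y-\mu(X)$ is standard normal and independent of $X$.
\end{enumerate}
Define $B_{\rm G}(\eps)$ as $B(\eps)$, with $\mP$ restricted by (A1).

\begin{theorem}\label{thm:gauss}
Fix $a\ge A_1$. For all sufficiently large $N$ and all $M$, we have $B_{\rm G}(a\eps_N)\asymp\Phi(M,\eps_N)$. The constants and the threshold on $N$ may also depend on $a$.
\end{theorem}

Appendix A.3 contains the proof. Thus \eqref{eq:central} is also the cost of the centralized rate in the classical regression model.

\subsection{Nearly Random Allocations}

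Call an allocation \emph{$\tau$-nonrandom} if it can be coupled with the random allocation so that, on average, at most $\tau N$ observations are placed on different machines by the two. Every allocation is $1$-nonrandom. We use one more condition.
\begin{enumerate}[({A}1)]
\setcounter{enumi}{1}
\item (\textsc{Bounded Response}) $|Y|\le1$.
\end{enumerate}
Define $B_\tau(\eps)$ as $B(\eps)$, with $\mP$ restricted by (A2) and with only $\tau$-nonrandom allocations allowed.

\begin{theorem}\label{thm:tau}
There is a constant $A_2\ge1$ such that, whenever $A_1\eps_N\le\eps\le\eps_0$ and $A_2\sqrt M\eps\le\tau\le1$,
\[
B_\tau(\eps)\asymp MJ_\eps\log\big(2+\min\{M,\ \tau^2/(M\eps^2)\}\big).
\]
The modular grid estimator attains this order without knowing $\tau$.
\end{theorem}

Appendix A.4 contains the proof. Suppose that $n/J_N\to\infty$. At the centralized rate, the vanishing fraction $\tau=(J_N/n)^{1/4}$ already forces the full cost in \eqref{eq:central}.

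\section{Concluding Remarks}

We have determined the order of the communication cost of nonparametric regression under arbitrary allocation. A one-round grid method is optimal among all interactive protocols, and its extra cost relative to random allocation is unavoidable.

Several questions remain. First, the allocations in our lower bounds depend on the responses. The cost may be smaller for allocations that depend only on the covariates. Second, we assume that $s$ is known and that $f$ is as smooth as $\mu$. The moduli rely on both assumptions, so interaction may help when either is dropped. Last, Theorem \ref{thm:gauss} covers only the centralized rate, and it would be useful to extend it to lower accuracy.

\appendix
\section*{Appendix}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem \ref{thm:upper}}

Choose the largest dyadic $h$ with $\delta=h^s\le c_1\eps$, where $c_1\le1$ is a small constant. Then $\delta\asymp\eps$ and $\Phi(M,\delta)\asymp\Phi(M,\eps)$. Taking $A_1$ large in terms of $c_1$ ensures that $J/N\le\delta^2$. We treat $\hat g$; the argument for $\hat f$ is identical. Sums over $m$ run over the selected machines.

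A function $\psi_k$ of level $j$ is bounded by $C2^{jp/2}$ and is supported on a cube of volume at most $C2^{-jp}$. By (C1) and (C3),
\begin{equation}\label{eq:moments}
E\{\psi_k^2(X)Y^2\}\le C,\qquad E\sum_m|\beta_{mk}|\le E|\psi_k(X)Y|\le C2^{-jp/2}.
\end{equation}
The second bound holds under every allocation, because each observation is selected with probability $M_1/M$. Summing it over $k$ gives $E\sum_{m,k}|\beta_{mk}|\le C\sqrt J$.

\medskip\noindent\textbf{Step 1 (Risk).} Let $\beta_k=\langle g,\psi_k\rangle$ and $\tilde\beta_k=\Delta\sum_mZ_{mk}$. The error $\tilde\beta-\beta$ has three parts.

First, the pooled averages $N^{-1}\sum_i\psi_k(X_i)Y_i$ have total variance at most $CJ/N\le C\delta^2$.

Second, selecting machines adds no error if $M_1=M$. Otherwise $M_1\ge J/\delta^2$, and the mean squared error from the selection is at most
\[
\frac1{M_1M}\sum_{m'=1}^M\sum_kE\Big\{\frac1n\sum_{i\in\mS_{m'}}\psi_k(X_i)Y_i\Big\}^2
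\le\frac1{M_1}\sum_kE\{\psi_k^2(X)Y^2\}\le C\delta^2.
\]

Third, rounding $\beta_{mk}$ adds a variance of at most $\min\{\Delta^2,\Delta|\beta_{mk}|\}$. The expected total is at most $C\min\{MJ\Delta^2,\sqrt J\Delta\}\le C\delta^2$. Hence $E\|\tilde\beta-\beta\|^2\le C\delta^2$.

We now account for the modulus. If $|\tilde\beta_k|<\Delta q_j/2$, then $\hat\beta_k=\tilde\beta_k$. Otherwise, since $|\beta_k|\le\Delta q_j/4$ by \eqref{eq:coef}, we have $|\tilde\beta_k-\beta_k|\ge\Delta q_j/4$ and $|\hat\beta_k-\beta_k|\le3\Delta q_j/4$. In both cases $|\hat\beta_k-\beta_k|\le3|\tilde\beta_k-\beta_k|$.

The distance from $g$ to $V_{j_*}$ is at most $C\delta$, so $E\|\hat g-g\|^2\le C\delta^2$. Finally, (C1) and (C2) give $|\hat\mu-\mu|\le L|\hat g-g|+L^2|\hat f-f|$. The risk is therefore at most $C\delta^2$, which is at most $\eps^2$ if $c_1$ is small.

\medskip\noindent\textbf{Step 2 (Cost when $M\delta^2\le1$).} Here $M_1=M$ and $\Delta=\delta(JM)^{-1/2}$. Let $\gamma_j=2^{j_*-j}$, so that $q_j\le C\sqrt M\gamma_j^{s+p/2}$. Let $\bar z_j$ be the average of $E|Z_{mk}|=E|\beta_{mk}|/\Delta$ over all $m$ and all $k$ of level $j$. Suppose that, for some $x>0$,
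\begin{equation}\label{eq:zbar}
\bar z_j\le Cx\gamma_j^{s+p/2}\quad\text{for all } j.
\end{equation}
Since $|[z]_q|\le\min\{|z|,q\}$, Jensen's inequality bounds the cost by
\begin{equation}\label{eq:cost}
CMJ\sum_{j\le j_*}\gamma_j^{-p}\log\big(2+\min\{q_j,\bar z_j\}\big)\le CMJ\log\big(2+\min\{M,x^2\}\big).
\end{equation}
Here we used $\sum_j\gamma_j^{-p}(1+\log\gamma_j)\le C$. By \eqref{eq:moments}, $\bar z_j\le C2^{-jp/2}/(M\Delta)=C\gamma_j^{p/2}/(\sqrt M\delta)$. So \eqref{eq:zbar} holds with $x=1/(\sqrt M\delta)$, as required.

\medskip\noindent\textbf{Step 3 (Cost when $M\delta^2>1$).} Here $\Delta=\delta^2J^{-1/2}$. The $\ell_1$ norms of the residue vectors have expected sum at most $C\sqrt J/\Delta=CJ/\delta^2$. The number of integer vectors with $\ell_1$ norm $w\ge1$ is at most $2^w\binom{D+w}{w}\le\{2e(1+D/w)\}^w$. A message therefore has length at most $C+Cw\log(2+D/w)$, which is increasing and concave in $w\ge0$. By Jensen's inequality, the cost is at most
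\[
CM_1+CJ\delta^{-2}\log(2+M_1\delta^2).
\]
Since $M_1\delta^2\le\min\{M\delta^2,2J\}$, part (a) follows.

\medskip\noindent\textbf{Step 4 (Random allocation).} If $M\delta^2>1$, the last bound is already at most $CMJ$. If $M\delta^2\le1$, then $M\beta_{mk}$ is an average of $n$ independent terms with mean $\beta_k$ and bounded variance. Hence
\[
\bar z_j\le\frac{R_j+Cn^{-1/2}}{M\Delta}\le C\gamma_j^{s+p/2}+C\sqrt{J/(N\delta^2)}.
\]
So \eqref{eq:zbar} holds with $x=1$, and the cost is at most $CMJ$. For the last claim, use only the first $\lceil(A_1/\eps)^{2+p/s}/n\rceil\le M$ machines. They hold a randomly allocated independent sample that is large enough for the preceding steps to apply. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We reduce from the two summation problems in Appendix B. The construction has a parameter $\tau$, which equals $1$ here and is varied only in Appendix A.4. Suppose that a protocol has risk at most $\eps^2$ and cost at most $B$ for all allocations and all distributions in $\mP$ with $Y\in\{-1,1\}$.

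Let $\eta=\kappa_0\eps$ and $G_0=\lfloor(c_0/\eta)^{1/s}\rfloor^p$. The constants are chosen in the following order: $c_0\le1$ small, $\kappa_0\ge1$ large, and then $\eps_0$ small. In particular, $\eta$ is as small as we wish. Fix a nonzero $C^\infty$ function $b$ with values in $[0,1]$ and compact support in $(0,1)^p$. Divide $[0,1]^p$ into $G_0$ equal cubes, and let $b_k$ be $b$ with its argument rescaled to the $k$th cube. The supports are disjoint, so
\begin{equation}\label{eq:bump}
\Big\|\sum_kx_kb_k\Big\|_{C^s}\le C\eta G_0^{s/p}\le Cc_0\quad\text{whenever }\max_k|x_k|\le\eta.
\end{equation}

\medskip\noindent\textbf{Step 1 (Two systems of weights).} There will be $M'\le M$ players with inputs $U_m\in\mR^G$, where $G_0/2\le G\le G_0$. Write $S=\sum_mU_m$. Each $U_m$ determines weights $\alpha_{mk}$ and $\theta_{mk}$ for $k\le G$. Their averages over the players are denoted by $\bar\alpha_k$ and $\bar\theta_k$.

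\textsc{Dense system.} Let $M'=\min\{M,\lfloor\tau^2/(8\eta^2)\rfloor\}$. If this is less than the constant $M_*$ of Lemma \ref{lem:dense}, take $M'=1$ instead. Put $G=G_0$ and $\sigma=\lceil M'\eta/\tau\rceil$, and take the inputs and the event $\mE$ from Lemma \ref{lem:dense}. Set
\[
\alpha_{mk}=\tau,\qquad\theta_{mk}=(M'\eta/\sigma)U_{mk},\qquad\text{so that }\ \bar\theta=\eta S/\sigma.
\]

\textsc{Sparse system.} Let $\nu=\lceil1/\eta\rceil^2$. This system is used only when $\tau=1$ and $M>32\nu$. Put $K=\lfloor\min\{M/(2\nu),\sqrt{G_0}\}\rfloor\ge16$, $M'=2\nu K$, $d=\lfloor G_0/K\rfloor$ and $G=dK$. Take the inputs and the event $\mE$ from Lemma \ref{lem:sparse}. Set
\[
\alpha_{mk}=K|U_{mk}|,\qquad\theta_{mk}=KU_{mk},\qquad\text{so that }\ \bar\theta=S/(2\nu).
\]

In both systems, every input satisfies $\alpha_{mk}\ge|\theta_{mk}|$ and $\sum_k\alpha_{mk}=\tau G$. On $\mE$ we also have $|\bar\alpha_k-\tau|\le\eta$ and $|\bar\theta_k|\le\eta$ for all $k$.

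\medskip\noindent\textbf{Step 2 (The regression model).} Let $\lambda$ be the uniform distribution on $\{-1,1\}$. All densities below are with respect to $dx\,\lambda(dy)$. Define the nonnegative functions
\[
t_0(x,y)=1-\frac\tau8\sum_{k\le G}b_k(x),\qquad
t_m(x,y)=\frac1{8M'}\sum_{k\le G}(\alpha_{mk}+\theta_{mk}y)b_k(x),\quad1\le m\le M'.
\]
Their integrals do not depend on the inputs, and $\int t_m\le\tau/(8M')$ for $m\ge1$. Their sum is the probability density $f(x)+g(x)y$, where
\begin{equation}\label{eq:fg}
f=1+\frac18\sum_k(\bar\alpha_k-\tau)b_k,\qquad g=\frac18\sum_k\bar\theta_kb_k.
\end{equation}
This distribution has design density $f$ and regression function $\mu=g/f$. On $\mE$, \eqref{eq:bump} shows that $f-1$, $g$ and hence $\mu$ have H\"older norms at most $Cc_0$. For small $c_0$, the distribution belongs to $\mP$. Moreover, $|\mu-g|\le\eta^2$.

\medskip\noindent\textbf{Step 3 (The allocation).} Draw $U=(U_1,\dots,U_{M'})$ uniformly from $\mE$, and then draw an independent sample of size $N$ from the density in Step 2. Independently for each $i$, give observation $i$ the label $m\in\{0,\dots,M'\}$ with probability proportional to $t_m(X_i,Y_i)$. The labels are independent of $U$. Given the labels and $U$, the observations are independent, and one with label $m$ has density $t_m/\int t_m$.

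Divide the machines into $M'$ groups of at least $\lfloor M/M'\rfloor$ machines. Each group has room for at least $N/(2M')$ observations. Say that \emph{overflow} occurs if, for some $m\ge1$, there are more observations with label $m$ than group $m$ can hold. We have $N\ge\eps^{-2}J_\eps\ge\eta^{-2}G_0$ and $M'\le8\eta^{-2}\sqrt{G_0}$. By Chernoff's bound, overflow has probability at most
\[
M'\exp\{-N/(4M')\}\le8\eta^{-2}\sqrt{G_0}\exp(-\sqrt{G_0}/32)<1/4.
\]

Start from an independent, uniformly random partition. If overflow occurs, keep it. Otherwise, as long as some observation with a label $m\ge1$ lies outside group $m$, swap it with an observation in group $m$ that has a different label. Such an observation exists because there is no overflow. All choices are made by smallest index. A swap never moves an observation out of the group that matches its label, so the number of swaps is at most the number of nonzero labels. The expected number of observations moved is thus at most $\tau N/4$. For each value of $U$, we have defined a $\tau$-nonrandom allocation.

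\medskip\noindent\textbf{Step 4 (The reduction).} The seed, the labels and the initial partition are jointly independent of $U$. By Markov's inequality, we can fix their values so that there is no overflow, the conditional risk is at most $4\eps^2$, and the conditional cost is at most $4B$. The risk and the cost here are averaged over $U$. The transcripts form a prefix-free set, so the entropy of $\Pi$ satisfies $H(\Pi)\le4B$.

Group $m$ now holds only observations with labels $0$ and $m$. Given $U=u$, the groups have independent data, and the law of the data of group $m$ depends only on $u_m$. These laws are defined for all $u$, also outside $\mE$. The rectangle property of protocols \citep{baryossef} follows:
\[
\Pr(\Pi=\omega\mid U=u)=\prod_{m=1}^{M'}a_m(\omega,u_m).
\]
Here $a_m(\omega,u_m)$ is the probability that group $m$ writes its bits of $\omega$ when the other bits are supplied from $\omega$. We are therefore in the setting of Appendix B, with $\Lambda=0$.

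Let $\hat\theta_k=8\langle\hat\mu,b_k\rangle/\|b_k\|^2$. By \eqref{eq:fg} and Bessel's inequality,
\begin{equation}\label{eq:theta}
E\|\hat\theta-\bar\theta\|^2\le CG\,E\|\hat\mu-g\|^2\le CG(\eps^2+\eta^4)\le c_*\eta^2G/16,
\end{equation}
if $\kappa_0$ is large and $\eps_0$ is small. Here $c_*$ is the smaller of the constants in the two lemmas. Take $\hat S=\sigma\hat\theta/\eta$ in the dense system and $\hat S=2\nu\hat\theta$ in the sparse system. Since $\nu\eta^2\le4$, the accuracy assumption of the relevant lemma holds.

\medskip\noindent\textbf{Step 5 (Conclusion).} Consider the dense system. If $M'=1$, then $M<M_*$ and $\sigma=1$, and Lemma \ref{lem:dense}(b) gives $B\ge cG$. Otherwise,
\begin{equation}\label{eq:r}
r=M'/\sigma^2\ge\min\{M',\ \tau^2/(4M'\eta^2)\}\ge2,
\end{equation}
and Lemma \ref{lem:dense}(a) gives $B\ge cM'G\log r$. Since $\tau=1$, $\eta\asymp\eps$ and $G\asymp J_\eps$, both cases yield
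\[
B\ge c\min\{M,\eps^{-2}\}\,J_\eps\log\big(2+\min\{M,1/(M\eps^2)\}\big).
\]
This proves the theorem if $M\eps^2\le1$ or $M\le32\nu$. In the remaining case, use the sparse system. Lemma \ref{lem:sparse} gives $B\ge cM'd\log K=2c\nu G\log K$. Since $K\ge16$ and $K\ge c\min\{M\eps^2,\sqrt{J_\eps}\}$, we obtain
\[
B\ge c\,\eps^{-2}J_\eps\log\big(2+\min\{J_\eps,M\eps^2\}\big).
\]
The last assertion of the theorem follows from Theorem \ref{thm:upper}(a). \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

The upper bound follows from Theorem \ref{thm:upper}. For the lower bound, let $\eps=a\eps_N$ and $\tau=1$. We repeat Appendix A.2 with $\eta=\kappa_0\Gamma\eps$, where $\Gamma\ge1$ is a further constant. Let $\lambda$ be the standard normal distribution, let $\chi(y)=I(|y|\le\Gamma)$, and set
\[
t_0=1-\frac{\chi(y)}8\sum_{k\le G}b_k(x),\qquad
t_m=\frac{\chi(y)}{8M'}\sum_{k\le G}\Big(\alpha_{mk}+\theta_{mk}\frac y\Gamma\Big)b_k(x).
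\]
Keep $f$ and $g$ as in \eqref{eq:fg}, and put $\mu=g/(\Gamma f)$. Then $\sum_{m\ge0}t_m=1+\chi\cdot(f-1+f\mu y)$, which is a probability density. The Gaussian model with design density $f$ and regression function $\mu$ has density $fe^{\mu y-\mu^2/2}$, and on $\mE$ it belongs to $\mP$. This density equals $\zeta+\sum_{m\ge0}t_m$, where
\[
\zeta=\begin{cases}f\,(e^{\mu y-\mu^2/2}-1-\mu y), & |y|\le\Gamma,\\ fe^{\mu y-\mu^2/2}-1, & |y|>\Gamma.\end{cases}
\]
On $\mE$ we have $|\mu|\le\eta/\Gamma$ and $|f-1|\le\eta$. Hence $|\zeta|\le C\eta^2$ in the first case and $|\zeta|\le C\eta(1+|y|)e^{|y|}$ in the second. It follows that
\[
\int\zeta=0,\qquad\int\zeta^2\le C\eta^2(\eta^2+e^{-\Gamma}),
\]
with $C$ independent of $\Gamma$. Also $t_0+\zeta\ge0$. Indeed, $t_0\ge7/8$ dominates $\zeta$ for $|y|\le\Gamma$, and $t_0+\zeta$ is the Gaussian model density for $|y|>\Gamma$.

Carry out Steps 3 and 4 of Appendix A.2 with $t_0+\zeta$ in place of $t_0$. The sample now satisfies (A1) exactly, and the labels are still independent of $U$. Let $P$ be the resulting law of $(U,\Pi)$. Let $Q(\Pi\in\cdot\mid U)$ be the law of the transcript when the observations with label $0$ are instead drawn from $t_0/\int t_0$. This law has the product form required in Appendix B.

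Relative entropy is bounded by the chi-squared divergence, and $t_0\ge7/8$. By additivity over observations and data processing,
\[
\Lambda\le CN\eta^2(\eta^2+e^{-\Gamma})\le C(a\kappa_0\Gamma)^{2+p/s}(\eta^2+e^{-\Gamma})\,G.
\]
The second inequality uses $N=(a\kappa_0\Gamma/\eta)^{2+p/s}$. Choosing $\Gamma$ large and then $N$ large gives $\Lambda\le G$.

Finally, define $\hat\theta$ from $\Gamma\hat\mu$. Since $|\Gamma\mu-g|\le\eta^2$, inequality \eqref{eq:theta} holds with $\Gamma\eps$ in place of $\eps$ and with the same $\kappa_0$. Step 5 is unchanged. \qed

\subsection{Proof of Theorem \ref{thm:tau}}

For the upper bound, note that $M\delta^2\le1$. Let $\beta^\circ_{mk}$ be the local statistics under the coupled random allocation. At any point, only a bounded number of basis functions of level $j$ are nonzero. By (A2), each moved observation contributes at most $C2^{jp/2}/N$ to $\sum_m\sum_{k\text{ of level }j}|\beta_{mk}-\beta^\circ_{mk}|$. Together with Step 4 of Appendix A.1, this gives
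\[
\bar z_j\le C\gamma_j^{s+p/2}+C\tau2^{-jp/2}/(M\Delta).
\]
Thus \eqref{eq:zbar} holds with $x=1+\tau/(\sqrt M\delta)$, and \eqref{eq:cost} gives the stated cost.

For the lower bound, take $A_2=\sqrt8\,\kappa_0$, so that $M\le\tau^2/(8\eta^2)$. Use the dense system of Appendix A.2 with the given $\tau$. Its responses satisfy (A2), and its allocations are $\tau$-nonrandom. If $M<M_*$, Lemma \ref{lem:dense}(b) gives $B\ge cJ_\eps$, which suffices. Otherwise $M'=M$, and the result follows from \eqref{eq:r} and Lemma \ref{lem:dense}(a). \qed

\section{Useful Lemmas and Their Proofs}

In this appendix $M$ denotes the number of players, all constants are absolute, and logarithms are natural. The two lemmas share the following setting.

Under a reference law $Q$, the inputs $U_1,\dots,U_M$ are independent and uniform on a set $\mU\subset\mR^G$. The transcript $\Pi$ takes finitely many values, and
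\[
Q(\Pi=\omega\mid U=u)=\prod_{m=1}^Ma_m(\omega,u_m),\qquad0\le a_m\le1.
\]
Under the actual law $P$, the inputs have distribution $Q(\cdot\mid\mE)$ for an event $\mE$ determined by $U$, and
\[
\Lambda=E_P\KL\big(P_{\Pi\mid U}\,\|\,Q_{\Pi\mid U}\big)\le G.
\]
Thus $\KL(P\|Q)\le\log\{1/Q(\mE)\}+G$. Let $S=\sum_mU_m$, and let $\hat S$ be a function of $\Pi$. Entropies are taken under $P$. We repeatedly use the variational inequality
\begin{equation}\label{eq:DV}
E_{P_1}F\le\KL(P_1\|P_2)+\log E_{P_2}e^F.
\end{equation}

We also use the following case of the sharp Young inequality \citep{beckner,bl}. If $f_1,\dots,f_t$ are probability densities on $\mR^G$ and $t\ge2$, then
\begin{equation}\label{eq:young}
\big\|f_1^{1-1/t}*\cdots*f_t^{1-1/t}\big\|_\infty\le\Big\{\frac1t\Big(\frac t{t-1}\Big)^{t-1}\Big\}^{G/2}\le(e/t)^{G/2}.
\end{equation}
This is the inequality for $t$ functions of unit norm in $L_{t/(t-1)}$.

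\begin{lemma}\label{lem:dense}
Let $\mU=[-1,1]^G$, let $\sigma$ be a positive integer, and let $\mE=\{\max_k|S_k|\le\sigma\}$. Write $r=M/\sigma^2$. There are constants $c_*>0$ and $M_*\ge2$ such that $E_P\|\hat S-S\|^2\le c_*\sigma^2G$ implies the following.
\begin{enumerate}[(a)]
\item If $M\ge M_*$ and $r\ge2$, then $H(\Pi)\ge cMG\log r$.
\item If $M=\sigma=1$, then $H(\Pi)\ge G$.
\end{enumerate}
\end{lemma}

\begin{proof}
In part (b), $S$ is uniform on the cube. The normal distribution maximizes entropy for a given second moment, so $H(\Pi)\ge I(S;\Pi)\ge G\log2-(G/2)\log(2\pi ec_*)$. This is at least $G$ for small $c_*$. We prove part (a) in four steps.

\medskip\noindent\textbf{Step 1 (Information at each scale).} Under $Q$, each $S_k$ has a symmetric unimodal density and variance $M/3$. Therefore
\[
z_0:=Q(|S_k|\le\sigma)\ge r^{-1/2}Q(|S_k|\le\sqrt M)\ge\tfrac23r^{-1/2}.
\]
Since $Q(\mE)=z_0^G$ and $r\ge2$, we get $\KL(P\|Q)\le3G\log r$.

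Let $\rho\ge2$ be an integer, to be chosen later. For $j\ge0$, divide $\mU$ into cubes of side $w_j=2\rho^{-j}$, called $j$-cells. Let $a_m^j(\omega,u)$ be the average of $a_m(\omega,\cdot)$ over the $j$-cell containing $u$. The product $\prod_ma_m^j(\omega,U_m)$ is the $Q$-probability of $\omega$ given the $j$-cells of all inputs. By the chain rule and data processing,
\[
-\sum_mE_P\log a_m^j(\Pi,U_m)\le H(\Pi)+\KL(P\|Q).
\]
Each term $-E_P\log a_m^j$ is nonnegative, and hence finite. Define
\[
I_{mj}=E_P\log\frac{a_m^{j+1}(\Pi,U_m)}{a_m^j(\Pi,U_m)}.
\]
These quantities telescope in $j$. For every $j_0$,
\begin{equation}\label{eq:telescope}
\sum_{j<j_0}\sum_{m=1}^MI_{mj}\le H(\Pi)+3G\log r.
\end{equation}

Now fix $j$ such that $t=2\sigma^2\rho^{2j}\le M$, and fix a set $T$ of $t$ players. Note that $tw_j^2=8\sigma^2$. We will show that
\begin{equation}\label{eq:scale}
\frac1t\sum_{m\in T}I_{mj}\ge G.
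\end{equation}
The constants $C$ below do not depend on $\rho$, $j$ or $T$.

\medskip\noindent\textbf{Step 2 (A nearby law with independent inputs).} Let $W$ consist of the $j$-cells of $U_m$ for $m\in T$ and the exact values of $U_m$ for $m\notin T$. Let $Q'$ be the law under which $W$ is distributed as under $P$, while $(U,\Pi)$ given $W$ is distributed as under $Q$. We claim that
\begin{equation}\label{eq:near}
\KL(P\|Q')\le CG.
\end{equation}

Put $z_k=Q(|S_k|\le\sigma\mid W)$ for $1\le k\le G$. The $G$ coordinates of the inputs are independent under both $P$ and $Q$. By the chain rule and Jensen's inequality,
\[
\KL(P\|Q')=\Lambda+\sum_kE_P\log\frac1{z_k}\le G+2\sum_k\log E_Pz_k^{-1/2}=G+2\sum_k\log\frac{E_Qz_k^{1/2}}{z_0}.
\]
Write $S_k=\bar S_k+\xi_k$, where $\bar S_k=E_Q(S_k\mid W)$. Under $Q$, the variable $\xi_k$ is independent of $W$ and is a sum of $t$ independent uniform variables on $[-w_j/2,w_j/2]$. Hoeffding's inequality gives
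\[
z_k\le2\exp\big\{-(|\bar S_k|-\sigma)_+^2/(4\sigma^2)\big\}\le Ce^{-2|\bar S_k|/\sigma}.
\]
Since $E_Q|\xi_k|\le\sigma$, independence and Jensen's inequality give $E_Qe^{-|S_k|/\sigma}\ge e^{-1}E_Qe^{-|\bar S_k|/\sigma}$. By unimodality, $E_Qe^{-|S_k|/\sigma}\le z_0\sum_{i\ge0}e^{-i}$. Combining the three bounds gives $E_Qz_k^{1/2}\le Cz_0$, which proves \eqref{eq:near}.

\medskip\noindent\textbf{Step 3 (Removing the finer scales).} For $m\in T$, draw $U'_m$ uniformly from the $(j+1)$-cell of $U_m$, using fresh independent randomness. Do this under both $P$ and $Q'$, so that \eqref{eq:near} is preserved. Let $S'=\sum_{m\in T}U'_m+\sum_{m\notin T}U_m$.

Under $Q'$ and given $W$, the variables $U'_{mk}-U_{mk}$ are independent, symmetric and bounded by $w_{j+1}$. The coordinates of $S'-S$ are thus conditionally independent and sub-Gaussian with variance proxy $tw_{j+1}^2=8\sigma^2/\rho^2$. Consequently,
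\[
E_{Q'}\exp\big\{\rho^2\|S'-S\|^2/(32\sigma^2)\big\}\le2^{G/2}.
\]
By \eqref{eq:DV} and \eqref{eq:near}, $E_P\|S'-S\|^2\le C\sigma^2G/\rho^2$. Therefore
\begin{equation}\label{eq:v}
E_P\|S'-\hat S\|^2\le vG,\qquad\text{where } v=(2c_*+C\rho^{-2})\sigma^2.
\end{equation}

\medskip\noindent\textbf{Step 4 (Young's inequality).} Under $Q'$ and given $(W,\Pi)$, the variables $U'_m$, $m\in T$, are independent. The density of $U'_m$ on its $j$-cell is
\[
f_m(u)=w_j^{-G}\,a_m^{j+1}(\Pi,u)\big/a_m^j(\Pi,u).
\]
Since $U_m$ and $U'_m$ lie in the same $(j+1)$-cell, $E_P\log f_m(U'_m)=I_{mj}-G\log w_j$. Let $\phi$ be the density of $G$ independent $N(0,v)$ variables, and put
\[
F=\log\phi(S'-\hat S)-\frac1t\sum_{m\in T}\log f_m(U'_m).
\]
The conditional expectation $E_{Q'}(e^F\mid W,\Pi)$ is the integral of a translate of $\phi$ against the convolution in \eqref{eq:young}. It is therefore at most $(e/t)^{G/2}$. By \eqref{eq:v}, $E_P\log\phi(S'-\hat S)\ge-(G/2)\log(2\pi ev)$. Now \eqref{eq:DV} and \eqref{eq:near} give
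\[
\frac1t\sum_{m\in T}I_{mj}\ge\frac G2\log\frac{tw_j^2}{2\pi e^2v}-CG
=\frac G2\log\frac{4}{\pi e^2(2c_*+C\rho^{-2})}-CG.
\]
Choosing $\rho$ large and $c_*$ small proves \eqref{eq:scale}.

Averaging \eqref{eq:scale} over all sets $T$ of size $t$ gives $\sum_mI_{mj}\ge MG$. This holds for every $j\ge0$ with $\rho^{2j}\le r/2$, and there are at least $c\log r$ such values. By \eqref{eq:telescope}, $H(\Pi)\ge(cM-3)G\log r$. Part (a) follows when $M_*$ is large.
\end{proof}

In the next lemma each player is active in only a few coordinates. The cost comes from saying which ones.

\begin{lemma}\label{lem:sparse}
Let $G=dK$ and $M=2\nu K$, where $K\ge16$ and $\nu$ is a perfect square. Let $\mU=\{\pm e_1,\dots,\pm e_K\}^d$, where the $e_k$ are the unit vectors of $\mR^K$. Let $\mE$ be the event that, in each of the $d$ blocks, each of the $2K$ symbols is held by between $\nu-\sqrt\nu$ and $\nu+\sqrt\nu$ players. There are constants $c_*>0$ and $\nu_*$ such that, if $\nu\ge\nu_*$ and $E_P\|\hat S-S\|^2\le c_*\nu G$, then
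\[
H(\Pi)\ge\tfrac1{32}Md\log K.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (The probability of $\mE$).} Under $Q$, the symbol counts in one block are distributed as $2K$ independent Poisson$(\nu)$ variables conditioned on having sum $M$. By Stirling's formula, the conditioning event has probability at most $M^{-1/2}$. Also, each integer within $\sqrt\nu$ of $\nu$ has Poisson probability at least $c/\sqrt\nu$.

A sum of $2K$ independent uniform variables on $\{-\sqrt\nu,\dots,\sqrt\nu\}$ takes $4K\sqrt\nu+1$ values. Its law is the convolution of a symmetric law with itself, so zero is a most likely value by the Cauchy--Schwarz inequality. Hence there are at least $(2\sqrt\nu+1)^{2K}/(4K\sqrt\nu+1)$ admissible count vectors. One block is therefore admissible with probability at least $(2c)^{2K}\sqrt M/(4K\sqrt\nu+1)\ge e^{-CK}$. It follows that $\KL(P\|Q)\le C_1G$ for a constant $C_1$.

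\medskip\noindent\textbf{Step 2 (Reduction to one block).} Suppose that $H(\Pi)<Md(\log K)/32$. Let $\TC$ denote total correlation across the players. This is the relative entropy of a joint law with respect to the product of its $M$ marginals, and it is at most the relative entropy with respect to any other product law. The inputs are independent given $\Pi$ under $Q$, so $\TC(U\mid\Pi)\le C_1G$ under $P$.

We split this bound over the blocks, as in dependence balance arguments \citep{hekstra}. Write $U^i=(U^i_1,\dots,U^i_M)$ for block $i$, and let $W_i=(\Pi,U^1,\dots,U^{i-1})$. By the chain rule,
\[
\sum_i\TC(U^i\mid W_i)=\sum_{i,m}H(U^i_m\mid W_i)-H(U\mid\Pi)\le\TC(U\mid\Pi)\le C_1dK.
\]
Similarly,
\[
\sum_{i,m}\big\{\log(2K)-H(U^i_m\mid W_i)\big\}\le Md\log(2K)-H(U\mid\Pi)\le C_1G+H(\Pi)\le\frac{Md\log K}{16}.
\]
The last step holds for large $\nu$, because $G=Md/(2\nu)$.

Apply Markov's inequality to these two bounds and to the squared error, with a uniformly random $i$. We obtain a block $i$ and a value of $W_i$ for which the conditional law $\tilde P$ of $V=U^i$ satisfies
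\begin{gather}
\TC(\tilde P)\le4C_1K,\qquad E_{\tilde P}\Big\|\sum_mV_m-z\Big\|^2\le4c_*\nu K,\label{eq:block1}\\
\sum_m\{\log(2K)-H_{\tilde P}(V_m)\}\le\tfrac14M\log K.\label{eq:block2}
\end{gather}
Here $z$ is block $i$ of $\hat S$, which is now a fixed vector. The law $\tilde P$ is supported on admissible configurations.

\medskip\noindent\textbf{Step 3 (Many coordinates remain uncertain).} Let $\ell_m(k)=\tilde P(V_m=\pm e_k)$. Admissibility gives $\sum_m\ell_m(k)\le4\nu$. By \eqref{eq:block2}, the average entropy of the distributions $\ell_m$ is at least $(3/4)\log K$. Fano's inequality gives $H(\ell_m)\le\log2+\{1-\max_k\ell_m(k)\}\log K$. Since $K\ge16$,
\[
\sum_m\sum_{k\ne k'}\ell_m(k)\ell_m(k')\ge\sum_m\{1-\max_k\ell_m(k)\}\ge M/2=\nu K.
\]
For $\mA\subset\{1,\dots,K\}$ and $k\in\mA$, put $w_k=\sum_m\sum_{k'\notin\mA}\ell_m(k)\ell_m(k')\le4\nu$. Averaging over all subsets shows that some $\mA$ satisfies $\sum_{k\in\mA}w_k\ge\nu K/4$. For this $\mA$, at least $K/32$ indices have $w_k\ge\nu/8$.

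\medskip\noindent\textbf{Step 4 (A Fourier bound).} Let $\tilde P^\otimes$ be the product of the marginals of $\tilde P$, and let $\varphi_m$ be the characteristic function of $V_m$. Let $\xi$ have $K$ independent $N(0,\kappa^2/\nu)$ coordinates, where $\kappa$ is a large constant and $\nu\ge\kappa^2$. Then
\begin{equation}\label{eq:fourier}
E_{\tilde P^\otimes}\exp\Big(-\frac{\kappa^2}{2\nu}\Big\|\sum_mV_m-z\Big\|^2\Big)\le E_\xi\prod_m|\varphi_m(\xi)|.
\end{equation}
We have $|\varphi_m|\le\exp\{-(1-|\varphi_m|^2)/2\}$. Also $1-|\varphi_m(\xi)|^2=E\{1-\cos\xi^\top(V_m-V'_m)\}$, where $V'_m$ is an independent copy of $V_m$. Keep only the terms in which exactly one of the two copies has its nonzero coordinate in $\mA$. This gives
\[
\prod_m|\varphi_m(\xi)|\le\prod_{k\in\mA}\exp\Big[-w_k\int\{1-\cos(\xi_k-x)\}\,\lambda_k(dx)\Big],
\]
where each $\lambda_k$ is a probability measure that depends on $\xi$ only through $(\xi_{k'})_{k'\notin\mA}$.

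Given those coordinates, the factors are independent and at most $1$. The density of $\xi_k$ modulo $2\pi$ is at most $\sqrt\nu/\kappa$. If $w_k\ge\nu/8$, Jensen's inequality bounds the conditional expectation of the $k$th factor by
\[
\frac{\sqrt\nu}\kappa\int_{-\pi}^\pi e^{-w_k(1-\cos y)}\,dy\le\frac{C_2}\kappa.
\]
For $\kappa\ge C_2$, the right side of \eqref{eq:fourier} is thus at most $(C_2/\kappa)^{K/32}$. Applying \eqref{eq:DV} to $\tilde P$ and $\tilde P^\otimes$, and using \eqref{eq:block1}, we obtain
\[
-2c_*\kappa^2K\le4C_1K-\frac K{32}\log\frac\kappa{C_2}.
\]
Take $\kappa=C_2\exp\{32(4C_1+2)\}$ and $c_*\le1/(2\kappa^2)$. The left side is then at least $-K$, while the right side equals $-2K$. This contradiction proves the lemma.
\end{proof}

\end{document}
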